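# Discovering Agents: Complete Identification with Optimally Few Experiments

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kenton et al. (2023) proved that the decisions, utilities and agents of a causal game can be recovered by intervening on its mechanisms. Their theorem needs exact optimisation, fixed tie-breaking, an exhaustive search, and a connectivity assumption that excludes shared utilities. Given the causal graph on $n$ variables, we recover the game graph with $n\log_2 n+O(n)$ randomised interventions, even if agents optimise approximately and break ties arbitrarily. This requires that other variables do not adapt to the mechanisms of their descendants. The leading term is optimal. We then remove the connectivity assumption. Provided that utilities with children take at least three values, we characterise exactly when two games have the same perfect equilibria under all interventions. We recover the game up to this equivalence with $O(n^2)$ experiments, which is the optimal order. In particular, we separate the human from the robot in an assistance game, a problem that Kenton et al. left open.

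## 1. Introduction

How much can experiments reveal about the agents in a system? Kenton et al. (2023) regard a variable as a decision if the rule governing it adapts when its consequences change. Their Theorem 1 shows that interventions on mechanisms recover a game graph: which variables are decisions, which are utilities, and who owns each.

That theorem has three limitations. It assumes that agents optimise exactly and break ties in a fixed order. Its algorithm ranges over all settings of the mechanisms, whose number is doubly exponential in the in-degree of the graph. And it makes a connectivity assumption that fails whenever two agents share a utility, or an agent has a utility that is not downstream of its decisions. Kenton et al. pose both of these cases as open problems.

Our first contribution is an algorithm that recovers the game graph from $n\log_2 n+O(n)$ experiments on approximately optimal agents with arbitrary tie-breaking (Theorem 1). A variant runs under the original assumptions and contains the original theorem as a special case (Corollary 1).

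Our second contribution determines what can be identified without connectivity. The answer consists of the *objective* of each decision, which is the set of its owner's utilities downstream of it, and a partition of the decisions into *blocks*. We recover both (Theorem 2), and prove that perfect equilibrium behaviour reveals nothing else (Theorem 3).

Our third contribution is a pair of matching lower bounds (Theorem 4).

These results matter for safety analysis, where shared utilities are the standard way to model an AI system assisting a human (Hadfield-Menell et al., 2016). The number of experiments matters too, since each one may mean retraining an agent.

### 1.1. Example

Food lies to the left or to the right, as recorded by $X$. A scout sees $X$ and gives a signal $D$. A forager sees only the signal and picks a direction $E$. The utility $U$ is 1 if $E=X$ and 0 otherwise. The graph is
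$$X\to D\to E\to U,\qquad X\to U.$$
Are the scout and the forager two agents with a common goal, or one agent leaving itself a note? Each decision has the same best responses in both cases, and the algorithm of Kenton et al. reports one agent.

To separate the two cases, make the scout signal at random and the forager ignore the signal. Then release both rules. Neither of two separate agents gains by changing its own rule. A single agent gains by changing both.

Now add the edge $X\to E$, so that the forager sees the food. This experiment no longer works, and Theorem 3 shows that no other experiment does.

### 1.2. Other Approaches to Identifying Agents

The closest earlier work is the following.

- *Mechanism interventions.* Kenton et al. (2023) provide the framework and the theorem that we strengthen. They suggest that sufficient recall might help to separate agents with a shared utility.
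- *Coalition structure learning.* Xu, Ling and Fang (2024) learn a hidden partition of $n$ known players. They design games and ask whether a given profile is an equilibrium, using an optimal $n\log_2 n+O(n)$ queries. Xu, Feng and Fang (2024) need fewer rounds when each player's wish to deviate is observed.
- *World model extraction.* Richens and Everitt (2024) recover a causal model from near-optimal responses to mixtures of interventions, with the decision and the utility given.
- *Degrees and levels of agency.* MacDermott et al. (2024) measure goal-directedness. Jørgensen et al. (2026) ask when a group can be abstracted into one agent.

We take three ideas from Xu, Ling and Fang: merging classes by binary search, testing whether a proposed profile is stable, and the counting step of the lower bound. Their experimenter knows the players and designs their payoffs. Ours knows neither the decisions nor the utilities, and must work inside a fixed causal graph. The new work lies in building the tests in an arbitrary graph, and in proving that they exhaust what can be learnt.

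### 1.3. What do we consider an experiment

An experiment fixes the mechanisms of some variables, lets the other mechanisms adapt, and observes the result. We take the object-level graph as input. It can be found by the leave-one-out procedure of Kenton et al. (2023, Lemma 1), which holds mechanisms fixed and so requires no adaptation. Its cost is not included in our upper bounds, and our lower bounds hold even when the graph is known.

### 1.4. Outline

Section 2 fixes notation. Section 3 contains the algorithms and theorems. Section 4 applies them and examines the assumptions, and Section 5 discusses their scope.

## 2. Background

Let $\mathcal G$ be a directed acyclic graph on a set $\mathbf V$ of $n\ge2$ variables, with a fixed topological order. Each domain $\mathrm{dom}(V)$ is a finite set of at least two real numbers. We write $\mathbf{Pa}^V$ for the parents of $V$, $\mathbf{Desc}^V$ for its strict descendants, and $\mathbf{Fa}^V=\mathbf{Pa}^V\cup\{V\}$ for its family. Ancestors are also strict.

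A *mechanism* for $V$ is a conditional distribution of $V$ given $\mathbf{Pa}^V$. The joint distribution is the product of the mechanisms. A variable is *free* in an experiment if its mechanism has not been fixed.

A *game graph* gives each agent $A$ a nonempty set $\mathbf D^A$ of decisions and a set $\mathbf U^A$ of utilities (Koller and Milch, 2003; Hammond et al., 2023). Each decision has one owner, and no decision is a utility. The sets $\mathbf U^A$ may overlap, and the game is *unshared* if they do not. The mechanism of a decision is called its *rule*. The *payoff* of $A$ is $\mathbb E[\sum_{U\in\mathbf U^A}U]$.

Kenton et al. say that there is a *terminal edge* from the mechanism of $W$ to that of $V$ if two conditions hold. The mechanism of $V$ responds to that of $W$ in some setting where the children of $W$ ignore their parents. It does not respond in any setting where the children of $V$ ignore their parents. Their Theorem 1 recovers the game graph under five assumptions.

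- **(K1)** Join $D\in\mathbf D^A$ to $U\in\mathbf U^A$ if some directed path from $D$ to $U$ contains no other utility of $A$. The components of the resulting graph on decisions and utilities are the sets $\mathbf D^A\cup\mathbf U^A$, and each contains a utility. In particular, the game is unshared.
- **(K2)** Under every intervention, agents best respond in every decision context.
- **(K3)** Among optimal rules, an agent takes the first in a fixed order.
- **(K4)** No terminal edge enters the mechanism of a non-decision.
- **(K5)** Every deterministic mechanism can be imposed.

Fix all mechanisms outside a set $\mathbf F$ of decisions. A profile of rules for $\mathbf F$ is a *Nash equilibrium* if no agent gains by jointly changing its rules in $\mathbf F$. A *perturbed game* requires each action in each context to be played with at least a specified positive probability. A *perfect equilibrium* is a limit of Nash equilibria of perturbed games as these lower bounds tend to zero (Selten, 1975; Hammond et al., 2021). This is how we formalise best responding in every context when several decisions are free.

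Perfect equilibria are Nash equilibria, by continuity. Nash equilibria with full support are perfect. If only one decision is free, a perfect equilibrium exists by compactness.

## 3. Algorithms for Discovering Agents

We give two algorithms.

- Algorithm 1, *Game Graph Discovery*, treats unshared games and frees one variable at a time.
- Algorithm 2, *Block Discovery*, allows shared utilities and also tests pairs of decisions.

Theorems 1 and 2 prove them correct, Theorem 3 shows that their output is complete, and Theorem 4 bounds the cost of any alternative.

### 3.1. Objectives and probes

**Definition 1 (Objective).** The *objective* of $D\in\mathbf D^A$ is $\mathbf T(D)=\mathbf U^A\cap\mathbf{Desc}^D$. A decision is *active* if its objective is nonempty. All other variables are *passive*.

Changing the rules of some of $A$'s decisions affects the payoff of $A$ only through their objectives. A passive decision has no effect on its owner's payoff, so we treat its rule like any other passive mechanism.

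Let $\ell_V$ and $h_V$ be the least and greatest values of $V$, and put $r_V=h_V-\ell_V$. If $V$ has at least three values, fix a value $m_V$ strictly between $\ell_V$ and $h_V$. Let $\gamma$ be the smallest gap between two values of the same variable, and set
$$\rho=\sum_V r_V,\qquad \eta=\frac{\gamma}{2\rho},\qquad \kappa=\eta\gamma .$$

Our basic experiment asks whether an objective meets a chosen set. It rewards one choice strongly inside the set and penalises that choice weakly elsewhere, so an active decision is never indifferent.

**Definition 2 (Probe).** Let $D$ be a variable, and let $b$ map $\mathrm{dom}(D)$ onto $\{0,1\}$. We call $b(D)$ the *bit* of $D$. Let $\mathbf S\subseteq\mathbf{Desc}^D$ be *rooted*, meaning that each member has a parent in $\mathbf S\cup\{D\}$. Let $\mathbf R\subseteq\mathbf S$ consist of variables with at least three values.

The *probe* $(\mathbf S,\mathbf R)$ at $D$ leaves only $D$ free, and fixes each other non-descendant $V$ to $\ell_V$. Each descendant $V$ reads the bit of one parent in $\mathbf{Desc}^D\cup\{D\}$, chosen in $\mathbf S\cup\{D\}$ if $V\in\mathbf S$. It then behaves as follows.

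1. If $V\in\mathbf S\setminus\mathbf R$, it copies the bit. It takes the value $h_V$ for bit 1 and $\ell_V$ for bit 0.
2. If $V\in\mathbf R$, it copies the bit. For bit 0 it takes the value $m_V$. For bit 1 it takes a random value in $\{\ell_V,h_V\}$ with mean $m_V-\eta\gamma$.
3. If $V\notin\mathbf S$, it copies the bit, except that a 1 read from $\mathbf S\cup\{D\}$ is kept only with probability $\eta$ and otherwise becomes 0. It takes the value $\ell_V$ for bit 1 and $h_V$ for bit 0.

The probe is *positive* if the mechanism adopted at $D$ gives $\Pr(b(D)=1)>1/2$.

In each case the bit of $V$ can be read from its value, so these are valid mechanisms. The members of $\mathbf R$ relay the signal without rewarding it. This lets us look past utilities that are already known.

**Lemma 1 (Probes).** *In a probe at an active decision $D$, the owner's payoff is $c+\Delta\Pr(b(D)=1)$, where $c$ and $\Delta$ do not depend on the rule of $D$. If $\mathbf T(D)$ meets $\mathbf S\setminus\mathbf R$, then $\Delta\ge\kappa$. Otherwise $\Delta\le-\kappa$.*

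*Proof.* Change the bit of $D$ from 0 to 1. The mean of $V$ changes by $r_V$ in case 1 and by $-\eta\gamma$ in case 2. In case 3 it changes by $-\eta r_V$, because the chain of chosen parents from $D$ to $V$ leaves $\mathbf S\cup\{D\}$ exactly once.

The number $\Delta$ is the sum of these changes over $\mathbf T(D)$. If case 1 occurs in the sum, then $\Delta\ge\gamma-\eta\rho=\gamma/2\ge\kappa$. If not, the sum is nonempty and each term is at most $-\kappa$. ∎

### 3.2. Discovering game graphs

Call a variable *opaque* if it has only two values. Opaque variables cannot be placed in $\mathbf R$.

> **Algorithm 1. Game Graph Discovery**
>
> 1. At each variable $V$, choose a bit $b$. Run the probe $(\mathbf{Desc}^V,\varnothing)$ once with $b$ and once with $1-b$. Declare $V$ an active decision if its distribution differs between the two runs.
> 2. Put each variable in a class of its own.
> 3. For each active decision $D$, repeat the following.
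>    - Let $\mathbf Q$ be the members of the class of $D$ that are not active decisions.
>    - List in topological order the descendants $V_1,\dots,V_m$ that can be reached from $D$ by a directed path containing no opaque member of $\mathbf Q$. Put $\mathbf S_j=\{V_1,\dots,V_j\}$.
>    - If the probe $(\mathbf S_m,\mathbf Q\cap\mathbf S_m)$ is not positive, move to the next decision.
>    - Otherwise, use binary search to find the least $j$ for which $(\mathbf S_j,\mathbf Q\cap\mathbf S_j)$ is positive. Merge the classes of $V_j$ and $D$.
> 4. Output one agent for each class with more than one member. Its decisions are the active members, and its utilities are the other members.

We use the following assumptions.

**Assumption 1.** When an active decision is the only free variable, it adopts a rule whose payoff is within $\kappa/3$ of the optimum.

This weakens (K2) and replaces (K3). It says nothing about ties, about contexts of probability zero, or about several decisions adapting together. If all domains are $\{0,1\}$, the tolerance is $1/(6n)$.

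**Assumption 2.** When a passive variable is the only free variable, the mechanism it adopts does not depend on the mechanisms of its descendants.

This is weaker than independence of passive mechanisms, and stronger than (K4). Section 4.3 shows that (K4) alone admits no efficient algorithm.

**Assumption 3.** Every mechanism, including randomised ones, can be imposed.

Section 4.3 shows that randomisation is needed once (K3) is dropped.

**Assumption 4.** Every utility that has a child takes at least three values.

This holds automatically under the common convention that utilities have no children. We need it only for games that violate (K1).

Say that $U\in\mathbf T(D)$ is *exposed* to $D$ if some directed path from $D$ to $U$ has no opaque utility of $D$'s owner in its interior. The *exposure graph* on $\mathbf V$ joins each active decision to the utilities exposed to it.

**Theorem 1 (Correctness of Algorithm 1).** *Consider an unshared game satisfying Assumptions 1 to 3. Algorithm 1 makes at most $n\lceil\log_2 n\rceil+5n$ experiments, and finds the active decisions and the components of the exposure graph. Consequently:*

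*(a) if (K1) holds, its output is the true game graph;*

*(b) if Assumption 4 holds, its output has the true objectives, whether or not (K1) holds.*

*Proof.* By Lemma 1 and Assumption 1, an active decision plays the worse bit in a probe with probability at most $1/3$. So a probe at an active $D$ is positive exactly when $\mathbf T(D)$ meets $\mathbf S\setminus\mathbf R$.

**Decisions.** If $V$ is active, then $\Pr(b(V)=1)$ is at least $2/3$ in the first run of step 1 and at most $1/3$ in the second. If $V$ is passive, the runs differ only in the mechanisms of its descendants. Its distribution is then the same in both, by Assumption 2.

**Utilities.** We maintain the invariant that each class with more than one member consists of active decisions and utilities of a single agent. Let $D\in\mathbf D^A$, so that $\mathbf Q\subseteq\mathbf U^A$.

Each $\mathbf S_j$ is rooted and contains no opaque member of $\mathbf Q$, so the probes are well defined. The $j$th probe is positive exactly when $\mathbf S_j\setminus\mathbf Q$ meets $\mathbf T(D)$. Binary search therefore returns the first $V_j$ in $\mathbf T(D)\setminus\mathbf Q$. Since the game is unshared, merging preserves the invariant.

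**Colouring.** There is a directed path from $D$ to this $V_j$ whose interior lies in $\mathbf S_{j-1}$. Any utility of $A$ in that interior belongs to $\mathbf Q$, by minimality of $j$, and so is not opaque. Hence every merge follows an edge of the exposure graph.

Conversely, let $U\notin\mathbf Q$ be exposed to $D$. The path witnessing this contains no opaque member of $\mathbf Q$. Hence $U\in\mathbf S_m\setminus\mathbf Q$, and the loop does not stop. The final classes are therefore exactly the components of the exposure graph.

Under (K1), the exposure graph contains the graph described in (K1) and has no edge between different agents. This gives (a). Under Assumption 4, every member of $\mathbf T(D)$ is exposed to $D$. So $\mathbf T(D)$ consists of the utilities in the class of $D$ that descend from $D$. This gives (b).

**Cost.** Step 1 uses $2n$ experiments. There are at most $n-1$ merges, each using at most $1+\lceil\log_2n\rceil$ experiments. Each decision uses one more experiment to stop. The total is at most $n\lceil\log_2n\rceil+4n$. ∎

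The spare $n$ in the stated bound is used by the following variant, which needs no randomisation.

**Corollary 1.** *Declare every variable opaque. With modified probes, the conclusions of Theorem 1 other than (b) hold under (K2), (K3), (K5) and Assumption 2. Assumption 2 can be replaced by (K4) if step 1 is replaced by the search for terminal edges, whose cost is then additional. In particular, (K1) to (K5) suffice to recover the game graph.*

*Proof.* The probes of step 1 are already deterministic. In step 3 we now always have $\mathbf R=\varnothing$.

For each active $D$, first fix every other variable $V$ to $\ell_V$. All rules for $D$ are then optimal, so by (K3) the first is adopted. Choose an action $d_0$ that it plays with positive probability, and let $b(D)=1$ exactly when $D\neq d_0$.

In the modified probe, the members of $\mathbf S$ follow case 1 of Definition 2, and all other variables except $D$ keep their constant values. If $\mathbf S$ misses $\mathbf T(D)$, the first rule is adopted again. Otherwise $d_0$ is strictly suboptimal and is never played. Call the probe positive in the second case. Steps 2 to 4 are then analysed as before, with at most $n$ extra experiments.

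It remains to check that, under (K4), terminal edges enter exactly the mechanisms of active decisions. Non-decisions have none, by (K4). A passive decision always adopts its first rule, so it has none either.

For an active $D$, we use the argument of Kenton et al. Take a directed path from $D$ that ends at the first utility $U$ of its owner. Copy a bit of $D$ along this path and hold all other variables constant. Inverting the mechanism of $U$ changes the rule of $D$. But if the children of $D$ ignore their parents, $D$ adopts its first rule whatever the mechanism of $U$. So the edge is terminal. ∎

### 3.3. Blocks

When utilities may be shared, overlapping objectives no longer imply a common owner. We now describe the part of the ownership structure that affects behaviour.

Following Koller and Milch (2003), an active decision $D$ *relies on* $V\ne D$ if a new parent $\hat V$ added to $V$ is d-connected to $\mathbf T(D)$ given $\mathbf{Fa}^D$. This depends only on $\mathcal G$ and $\mathbf T(D)$.

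**Definition 3 (Blocks).** Two active decisions are *linked* if they have the same owner and each relies on the other. The *blocks* are the connected components of the graph of links on the active decisions.

We use the moralisation criterion (Lauritzen et al., 1990). It says that two sets are d-separated by a third exactly when the third separates them in the moral graph of the smallest ancestral set containing all three.

Let $\mathbf L(D)$ consist of $\mathbf T(D)$ and its ancestors, so that $\mathbf{Fa}^D\subseteq\mathbf L(D)$. The moral graph on $\mathbf L(D)$ joins any two members of $\mathbf{Fa}^V$, for each $V\in\mathbf L(D)$. Let $\mathbf C(D)$ be the set of vertices still connected to $\mathbf T(D)$ after $\mathbf{Fa}^D$ is deleted. For $V\neq D$, the following hold.

- **(R1)** $D$ relies on $V$ if and only if $V\in\mathbf L(D)$ and $\mathbf{Fa}^V$ meets $\mathbf C(D)$.
- **(R2)** If $D$ relies on $V$, then $\mathbf{Fa}^V\subseteq\mathbf C(D)\cup\mathbf{Fa}^D$.
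- **(R3)** If $V\in\mathbf L(D)$ and $D$ does not rely on $V$, then $V$ is an ancestor of $D$.

Statement (R1) is the criterion itself. Statement (R2) holds because $\mathbf{Fa}^V$ is a clique. For (R3), note that $V\notin\mathbf C(D)$, so a directed path from $V$ to $\mathbf T(D)$ must meet $\mathbf{Fa}^D$.

**Lemma 2 (Order of blocks).** *Let $D$ and $E$ be distinct active decisions of one agent, and suppose that $E$ relies on $D$.*

1. *Their objectives intersect. Moreover, they are linked or $E$ is an ancestor of $D$.*
2. *If $E$ is outside the block of $D$, then $E$ is an ancestor of every member of that block.*

*Proof.* Since $D\in\mathbf L(E)$, it is an ancestor of some $U\in\mathbf T(E)$. The owner is the same, so $U\in\mathbf T(D)$ and hence $E\in\mathbf L(D)$. Part 1 now follows from (R3).

In part 2, $D$ does not rely on $E$. So $E$ is an ancestor of $D$, and $\mathbf{Fa}^E$ misses $\mathbf C(D)$. The first fact gives $\mathbf T(D)\subseteq\mathbf T(E)$ and $\mathbf L(D)\subseteq\mathbf L(E)$. The second shows that the paths joining $\mathbf C(D)$ to $\mathbf T(D)$ survive the deletion of $\mathbf{Fa}^E$. Hence $\mathbf C(D)\subseteq\mathbf C(E)$.

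By (R1), $E$ relies on every decision linked to $D$. Repeating the argument along links covers the whole block. ∎

Order the blocks of an agent by their first members in the topological order. By Lemma 2, no decision relies on a member of an earlier block.

Next we show that a block's joint choice is unaffected by the rules on which it does not rely.

**Lemma 3 (Independence of a block).** *Fix a perturbed game, a block $\mathbf B$ of agent $A$, and a set $\mathbf Z$ of free decisions outside $\mathbf B$ on which no member of $\mathbf B$ relies. Hold all other mechanisms fixed. The jointly optimal rules for the free members of $\mathbf B$ are the same for all permitted rules on $\mathbf Z$.*

*Proof.* Put $\mathbf L=\bigcup_{D\in\mathbf B}\mathbf L(D)$ and $\mathbf T=\bigcup_{D\in\mathbf B}\mathbf T(D)$. Let $\mathbf I$ consist of $\mathbf B$ and every variable on which a member of $\mathbf B$ relies. Let $\mathbf O=\mathbf L\setminus\mathbf I$. Note that $\mathbf T\subseteq\mathbf I\subseteq\mathbf L$.

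**Outer variables.** Let $V\in\mathbf O\cap\mathbf L(D)$ with $D\in\mathbf B$. By (R3), $V$ is an ancestor of $D$. If $D'$ is linked to $D$, then $D\in\mathbf L(D')$, so $V\in\mathbf L(D')$.

Thus each $V\in\mathbf O$ lies in $\mathbf L(D)$ and is an ancestor of $D$, for every $D\in\mathbf B$. It follows that $\mathbf{Fa}^V$ misses $\mathbf B$. By (R1), it also misses every $\mathbf C(D)$ with $D\in\mathbf B$, and in particular it misses $\mathbf T$.

**The interface.** Let $\mathbf W$ be the set of variables lying both in the family of a member of $\mathbf I$ and in the family of a member of $\mathbf O$. Take $Y\in\mathbf W$. By the previous step, $Y$ is outside $\mathbf B$ and outside every $\mathbf C(D)$ with $D\in\mathbf B$.

By the definition of $\mathbf I$ and (R2), $Y\in\mathbf{Fa}^D$ for some $D\in\mathbf B$. If $D'$ is linked to $D$, then (R2) gives $Y\in\mathbf{Fa}^{D'}$. So every member of $\mathbf B$ has all of $\mathbf W$ among its parents.

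**Factorisation.** The part of the payoff that depends on the rules of $\mathbf B$ is
$$\mathbb E\Big[\sum_{U\in\mathbf T}U\Big]=\sum_{\mathbf w\in\mathrm{dom}(\mathbf W)}\alpha(\mathbf w)\,\beta(\mathbf w).$$
Here $\alpha(\mathbf w)\geq 0$ is the product of the mechanisms of $\mathbf O$, summed over their arguments outside $\mathbf W$. Likewise, $\beta(\mathbf w)$ is the product of the mechanisms of $\mathbf I$ times $\sum_{U\in\mathbf T}U$, summed over their arguments outside $\mathbf W$.

The rules of $\mathbf Z$ can appear only in $\alpha$. They have full support, so they do not affect which $\alpha(\mathbf w)$ are positive.

The rules of $\mathbf B$ appear only in $\beta$. Every member of $\mathbf B$ observes $\mathbf W$, so its rule can be chosen separately for each $\mathbf w$. The optimal rules are therefore those that maximise $\beta(\mathbf w)$ for every $\mathbf w$ with $\alpha(\mathbf w)>0$. This condition does not depend on the rules of $\mathbf Z$. ∎

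### 3.4. Discovering agents that share utilities

A *stability test* fixes all mechanisms outside a set of decisions, installs rules for those decisions, releases them, and reports whether they stay in place. It counts as one experiment.

**Assumption 5.** A stability test reports yes for every Nash equilibrium with full support, and no for every profile that is not a Nash equilibrium.

This covers agents who accept any Nash equilibrium, agents who accept only perfect ones, and everything in between. Unlike in (K3), indifferent agents stay where they are. Section 4.3 shows that seeing one equilibrium per intervention would not be enough.

The next lemma extends the experiment of Section 1.1 to arbitrary graphs.

**Lemma 4 (Parity test).** *Suppose Assumption 4 holds. Let $D$ and $E$ be active decisions such that $E$ relies on $D$ and is not an ancestor of $D$. From $\mathcal G$, the domains and $\mathbf T(E)$, one can construct mechanisms for the other variables and full-support rules for $D$ and $E$ with the following property. The rules form a Nash equilibrium if and only if $D$ and $E$ have different owners.*

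*Proof.* **A path.** Take a path from $\hat D$ to some $U\in\mathbf T(E)$ that is active given $\mathbf{Fa}^E$. It avoids $E$: as a non-collider $E$ would block it, and as a collider its neighbours would. Fix a directed path $q$ from $E$ to $U$.

Call a path a *route* if it starts at $\hat D$, is active given $\mathbf{Fa}^E$, and meets $q$ only at its last vertex, which is not $E$. Truncating the path above gives a route. Let $p$ be a route with the fewest colliders, and let $M$ be its last vertex.

The vertex $M$ is a descendant of $E$, so $M\neq D$. The last edge of $p$ points into $M$. Otherwise $M$ would be an ancestor of a collider of $p$, and hence of $E$. So for some $t\geq0$ the route has the form
$$\hat D\to\cdots\to J_1\leftarrow\cdots\leftarrow X_1\to\cdots\to J_2\leftarrow\cdots\leftarrow X_t\to\cdots\to M,$$
with colliders $J_i$ and forks $X_i$. Its second vertex is $D$, which is either $J_1$ or a non-collider.

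Each $J_i$ is an ancestor of $E$. Choose a directed path $c_i$ from $J_i$ that stops at its first vertex $O_i$ in $\mathbf{Pa}^E$. We allow $O_i=J_i$. These paths consist of ancestors of $E$, so they avoid $q$.

**Disjointness.** Suppose that $c_i$ meets $p$ again, first at $Y$. By acyclicity, $Y$ is on neither of the two directed segments of $p$ that run into $J_i$. So the stretch of $p$ between $J_i$ and $Y$, including its ends, contains at least two colliders.

Replace this stretch by the segment of $c_i$ from $J_i$ to $Y$. The vertices of that segment before $Y$ are now non-colliders, and they lie outside $\mathbf{Fa}^E$. If $Y$ is now a collider, it does not block the path, since it is an ancestor of $E$. If it is now a non-collider, it was one on $p$. We obtain a route with fewer colliders, a contradiction.

Next suppose that $c_i$ and $c_j$ meet, where $i\ne j$. Let $Y$ be the first vertex of $c_i$ on $c_j$. It is not on $p$, by what we just proved. Replace the stretch of $p$ between $J_i$ and $J_j$ by $J_i\to\cdots\to Y\leftarrow\cdots\leftarrow J_j$. Again we obtain a route with fewer colliders.

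So the $c_i$ are pairwise disjoint, and each meets $p$ only at $J_i$. Let $\mathcal H$ be the union of $p$, $q$ and the $c_i$, with $\hat D$ removed. The parents of $E$ that lie in $\mathcal H$ are exactly $O_1,\dots,O_t$.

**Mechanisms.** Fix every variable outside $\mathcal H$ to a constant. Give $D$ a bit $a$ and $E$ a bit $e$, each equal to 1 exactly when the decision takes its greatest value. Give the forks independent fair bits $x_1,\dots,x_t$. The bit of every other vertex of $\mathcal H$ is the sum modulo 2 of the bits of its parents along edges of $\mathcal H$.

The variable $U$ encodes bit 1 as $h_U$ and bit 0 as $\ell_U$. The two-valued vertices other than $D$ and $E$ do the same. Each remaining vertex $V\ne D,E$ encodes bit 0 as $m_V$, and bit 1 as a random element of $\{\ell_V,h_V\}$ with mean $m_V$.

Every vertex of $\mathcal H$ other than $U$ has a child in $\mathcal G$. By Assumption 4, $U$ is therefore the only utility whose mean can depend on the rules of $D$ and $E$.

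Write $o_i$ for the bit of $O_i$. There are two cases.

- If $D$ is a non-collider, put $x_0=a$. Then $o_i=x_{i-1}\oplus x_i$ for all $1\le i\le t$.
- If $D=J_1$, then $o_1=a$ and $o_i=x_{i-1}\oplus x_i$ for $2\le i\le t$. Also, $D$ has a parent whose bit is $x_1$.

In both cases the bit of $U$ is $e\oplus x_t$. Install full-support rules under which $D$ and $E$ ignore their parents and make $a$ and $e$ fair.

**Unilateral deviations.** Suppose $E$ keeps its rule. Then $e$ is fair and independent of $x_t$, since neither $D$ nor any fork descends from $E$. So the bit of $U$ is fair.

Suppose instead that $D$ keeps its rule. Then $(a,x_1,\dots,x_t)$ is uniform. In both cases, the map from this vector to $(o_1,\dots,o_t,x_t)$ is a bijection. So $x_t$ is fair and independent of the $o_i$. The decision $E$ observes only the $o_i$, constants, and independent noise. Again the bit of $U$ is fair.

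Thus no unilateral deviation changes any payoff. If the owners differ, the installed rules form a Nash equilibrium.

**Joint deviation.** Let $D$ play $a=0$ in the first case and $a=x_1$ in the second. Then $o_1\oplus\dots\oplus o_t=x_t$. Let $E$ play $e=1\oplus o_1\oplus\dots\oplus o_t$. The bit of $U$ is now always 1, so a common owner gains $r_U/2>0$. ∎

> **Algorithm 2. Block Discovery**
>
> 1. Find the active decisions as in Algorithm 1.
> 2. For each active $D$, list its descendants $V_1,\dots,V_m$ in topological order and start with $\mathbf Q=\varnothing$. For each $V_j$ in turn that is not an active decision:
>    - let $\mathbf S$ be $\{V_1,\dots,V_j\}$ with the two-valued members of $\mathbf Q$ removed;
>    - if the probe $(\mathbf S,\mathbf Q\cap\mathbf S)$ is positive, add $V_j$ to $\mathbf Q$.
>
>    Record the final $\mathbf Q$ as the objective of $D$.
> 3. For each pair of active decisions in which the later relies on the earlier, run the stability test constructed in Lemma 4. Link the pair if the answer is no.
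> 4. Output the objectives and the components of the graph of links.

**Theorem 2 (Correctness of Algorithm 2).** *In every game satisfying Assumptions 1 to 5, Algorithm 2 returns the active decisions, their objectives and the blocks. It makes at most $\binom n2+2n$ experiments. The objectives alone take at most $\lfloor n^2/4\rfloor+2n$ experiments, none of which is a stability test.*

*Proof.* **Decisions.** The argument in Theorem 1 did not use the absence of sharing.

**Objectives.** Inductively, $\mathbf Q=\mathbf T(D)\cap\{V_1,\dots,V_{j-1}\}$ when $V_j$ is considered. The two-valued members of $\mathbf Q$ have no children, so $\mathbf S$ is rooted. By Lemma 1 and Assumption 1, the probe is positive exactly when $V_j\in\mathbf T(D)$.

**Blocks.** By part 1 of Lemma 2, two decisions are linked exactly when they have the same owner and the later relies on the earlier. By Lemma 4 and Assumption 5, step 3 finds exactly these pairs.

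**Cost.** With $k$ active decisions, the three steps use at most $2n$, $k(n-k)$ and $\binom k2$ experiments. Finally, $k(n-k)\le\lfloor n^2/4\rfloor$ and $k(n-k)+\binom k2\le\binom n2$. ∎

We now prove the converse: objectives and blocks determine behaviour. Consider two games with the same graph, domains and active decisions. Call them *equivalent* if they have the same perfect equilibria for every set $\mathbf F$ of active decisions and every setting of the mechanisms outside $\mathbf F$.

If equivalent games also generate their passive mechanisms in the same way, then any behaviour based on perfect equilibria that fits one also fits the other. No experiment can then separate them.

**Theorem 3 (Completeness).** *Take two games with the same graph, domains and active decisions, both satisfying Assumption 4. They are equivalent if and only if they have the same objectives and the same blocks.*

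*Proof.* **Necessity.** Run steps 2 and 3 of Algorithm 2. Answer each probe with a perfect equilibrium, and each stability test according to whether the profile is perfect. These answers satisfy Assumptions 1 and 5. For equivalent games the same answers can be given, so the outputs agree. By the proof of Theorem 2, both games have these objectives and blocks.

**Sufficiency.** Fix a perturbed game. We claim that a profile $\pi$ is a Nash equilibrium exactly when, for each block $\mathbf B$, its rules on $\mathbf B\cap\mathbf F$ jointly maximise the expected sum of the utilities in $\bigcup_{D\in\mathbf B}\mathbf T(D)$.

A Nash equilibrium clearly has this property. Conversely, suppose $\pi$ has it. Let $A$ have blocks $\mathbf B_1,\dots,\mathbf B_s$, ordered as after Lemma 2, and let $\sigma$ be a permitted deviation by $A$. Let $\sigma^j$ follow $\sigma$ on $\mathbf B_1,\dots,\mathbf B_j$ and $\pi$ elsewhere.

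No member of $\mathbf B_j$ relies on an earlier block. By Lemma 3, the rules of $\pi$ on $\mathbf B_j$ therefore remain optimal in $\sigma^{j-1}$. So the payoff of $A$ under $\sigma^j$ is at most its payoff under $\sigma^{j-1}$. Since $\sigma^0=\pi$ and $\sigma^s$ is the full deviation, $A$ does not gain. This proves the claim.

The condition in the claim mentions only objectives and blocks. The two games therefore have the same Nash equilibria under every perturbation, and hence the same perfect equilibria. ∎

For unshared games, stability tests are unnecessary. Linked decisions have intersecting objectives by Lemma 2, so under Assumption 4 they fall in one class of Algorithm 1. Decisions in one class have one owner. The output of Algorithm 1 thus has the true blocks as well as the true objectives, and is equivalent to the true game.

### 3.5. Lower bounds

One might hope to save experiments by freeing many decisions at once. In the worst case this does not help.

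**Theorem 4 (Optimality).** *Consider an adaptive, randomised procedure that makes at most $q$ experiments. It is told the graph and the set of decisions. It may impose any mechanisms, observe all resulting mechanisms, and use stability tests.*

*(a) If it finds the game graph with probability at least $1/2$ in every game satisfying (K1) to (K5) and Assumptions 1 to 4, then $q\ge n\log_2n-O(n\log\log n)$.*

*(b) If it finds the objectives with probability at least $1/2$ in every game satisfying (K2) to (K5) and Assumptions 1 to 4, then $q\geq\lfloor n^2/4\rfloor-2$.*

*Proof.* Take a chain of binary decisions $D_1\to\dots\to D_k$, and give $D_k$ binary children $U_1,\dots,U_{n-k}$. When free, each $U_j$ copies $D_k$. Each decision has its own agent, whose utilities form a nonempty subset of the $U_j$. Every agent's order on rules begins with the constant rule 0, followed by the constant rule 1.

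The agents respond to an intervention as follows. The last free decision plays the constant rule 1 if that is strictly better than the constant rule 0, and the constant rule 0 otherwise. This is optimal in every context, since the effect of its action does not depend on its parent. All earlier free decisions then have no effect on any $U_j$, and they play the constant rule 0.

These games satisfy (K2) to (K5) and Assumptions 1 to 4. They satisfy (K1) when the agents' subsets are disjoint.

Across the whole family, any given experiment has at most two possible outcomes. For each value of its random seed, the procedure therefore has at most $2^q$ possible outputs. On a uniformly random member of a subfamily of $N$ games with distinct answers, it succeeds with probability at most $2^q/N$. Hence $q\ge\log_2N-1$.

For (a), take $k=\lceil n/\log_2n\rceil$ with $n$ large. Give $U_i$ to the $i$th agent for $i\le k$, and give each remaining $U_j$ to an arbitrary single agent. Then $N=k^{n-2k}$, so $\log_2N= n\log_2n-O(n\log\log n)$.

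For (b), take $k=\lfloor n/2\rfloor$ and allow all nonempty subsets. Since $k\,2^{-(n-k)}\le1/2$,
$$N=(2^{n-k}-1)^k\geq 2^{k(n-k)-1}=2^{\lfloor n^2/4\rfloor-1}.\qquad∎$$

The worst-case cost is thus $(1+o(1))\,n\log_2n$ for unshared games. With sharing, it is $n^2/4+O(n)$ for the objectives and $\Theta(n^2)$ for complete identification.

## 4. Examples

We first revisit the two examples on which the algorithm of Kenton et al. fails (their Section 4.6).

### 4.1. Assistance game

A human makes decisions $H_1,H_2$ and a robot makes decisions $R_1,R_2$, in the order $H_1,R_1,H_2,R_2$. Each decision observes all earlier ones. Only $H_1$ and $H_2$ observe the human's preference $\theta$. The shared utility $U$ depends on $\theta$ and on all four decisions.

Every objective is $\{U\}$, and
$$\mathbf C(R_1)=\{U,\theta,H_2,R_2\},\qquad \mathbf C(H_2)=\{U,R_2\},\qquad \mathbf C(R_2)=\{U,\theta\}.$$
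By (R1), Algorithm 2 tests the pairs $(H_1,R_1)$, $(H_1,R_2)$ and $(H_2,R_2)$. All three tests report stability, which refutes the single-agent model.

The tested pairs form the path $R_1-H_1-R_2-H_2$. A path has only one proper two-colouring, up to swapping the colours. So the division into $\{H_1,H_2\}$ and $\{R_1,R_2\}$ is the unique explanation with the fewest agents. By Theorem 3, no experiment can rule out splitting the human or the robot further.

### 4.2. Non-descendant utility

Let the edges be $A\to U^B$, $B\to U^B$ and $B\to U^A$. One agent owns $A$ and $U^A$, and another owns $B$ and $U^B$. Kenton et al. observe that their algorithm labels $A$ and $U^A$ as chance variables, and ask how to generalise it.

Here $\mathbf T(A)=\varnothing$ and $\mathbf T(B)=\{U^B\}$. By Theorem 3, the game with the chance labels is equivalent to the true game. No algorithm can do better for agents who best respond to the other mechanisms.

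### 4.3. Breaking assumptions

Each assumption that we add to (K1) to (K5) addresses a real obstruction.

**Dependent mechanisms.** Take binary variables with edges $D\to X\to U$, and a further variable $Y$ with $n-4$ parents of its own. In the reference game, $D$ maximises $U$ and plays 0 when indifferent. All other mechanisms are independent.

For a Boolean function $f$, define a second system in which there are no agents. Its variable $D$ behaves as in the reference game, except that it plays 1 when $Y$ has mechanism $f$ and $U$ is constantly 1.

The mechanism of $D$ now responds to those of $Y$ and $U$ even when $X$ ignores $D$. It does not respond to that of $X$ when $U$ ignores $X$. So no edge is terminal, and (K4) holds. A deterministic procedure must try every $f$ other than the default mechanism of $Y$ before accepting the reference game. This takes at least $2^{2^{n-4}}-1$ experiments.

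**Deterministic interventions.** Let $D$ have children $U$ and $W$, with all domains $\{0,1\}$. Suppose $D$ maximises $U$ and breaks ties by maximising $W$. Under every deterministic intervention, this behaviour also maximises $U+W$. So without (K3), deterministic interventions cannot decide whether $W$ is a utility.

**Two-valued utilities.** Consider $D\to U_1\to U_2$, where $U_1\in\{0,2\}$ is a utility and $U_2\in\{0,1\}$. For every mechanism of $U_2$, both $\mathbb E[U_1]$ and $\mathbb E[U_1+U_2]$ increase strictly with $\Pr(U_1=2)$. The status of $U_2$ therefore cannot be identified. If $U_1$ has a third value, Theorem 1(b) identifies it, although (K1) fails when both are utilities.

**No stability tests.** Given any game, make each decision $D$ a separate agent with utilities $\mathbf T(D)$. Every Nash or perfect equilibrium of the original game remains one, since fewer deviations are available. When sharing is allowed, seeing one equilibrium per intervention can therefore never establish that two decisions have the same owner.

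## 5. Discussion

### 5.1. Relativism of agent boundaries

Theorem 3 shows that an agent's behaviour determines its blocks, but need not determine how they are grouped. An agent with sufficient recall has an acyclic reliance relation (Milch and Koller, 2008), so each of its blocks is a single decision. It is equivalent to a team with one member per decision. Common ownership affects behaviour only where two decisions rely on each other. This gives a precise form to the suggestion of Kenton et al. about sufficient recall.

Theorem 3 is specific to perfect equilibria. Agents who yield to non-credible threats, or who commit to a rule in order to influence other rules, may reveal more. We do not treat those cases. We also leave open the constant for complete identification, which lies between $1/4$ and $1/2$.

### 5.2. Modelling advice

The probes do not require mechanisms to be observed. Step 1 asks whether two probabilities are equal or differ by at least $1/3$. Every later probe asks whether a probability is at most $1/3$ or at least $2/3$. By Hoeffding's inequality and a union bound, $O(\log(n/\delta))$ sampled episodes per probe make all answers correct with probability at least $1-\delta$.

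If a possible utility has children, it is worth modelling it with at least three values. A two-valued utility can hide everything behind it.

### 5.3. Relationship to the Influence Diagram Literature

Reliance, and the solution of games one strongly connected component at a time, are due to Koller and Milch (2003). For a single agent, acyclic reliance is known to characterise when optimising one rule at a time is enough (Lauritzen and Nilsson, 2001; Koller and Friedman, 2009, Section 23.5). Fox et al. (2023) study games in which this condition fails. Lemmas 2 to 4 refine that theory to individual blocks and pairs, for agents with arbitrary recall and utilities that may have children. This refinement is what yields a complete invariant.

Copying bits along an active path is a standard device in completeness proofs (Geiger and Pearl, 1990; Koller and Milch, 2003; Everitt et al., 2021; van Merwijk et al., 2022). The profile in Lemma 4 generalises the babbling equilibrium of cheap talk (Crawford and Sobel, 1982). Its full support makes the test insensitive to the choice of equilibrium refinement.

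## 6. Conclusion

We have determined what mechanism interventions reveal about agents who play perfect equilibria, provided that utilities with children take at least three values. They reveal the active decisions, their objectives and their blocks, and nothing else. Under the connectivity assumption of Kenton et al., the whole game graph can be recovered from approximately optimal agents with an asymptotically optimal $n\log_2n+O(n)$ experiments. With shared utilities, $\Theta(n^2)$ experiments are necessary and sufficient.
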